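\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LC}{{}^{C}_{0}D_t^{\alpha}}
\newcommand{\RD}{{}_{t}D_T^{\alpha}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Causal evolution as a limit of Herglotz problems]
{Causal fractional evolution of variable order\\ as a limit of convex Herglotz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We obtain causal evolution equations with a Caputo derivative of variable order as limits of convex fractional Herglotz problems. The order is smooth in time, may be merely measurable in space, and takes values in any compact subset of $(0,2)$. For a semiconvex energy with compact sublevel sets, and for initial data compatible with that energy, the minimizers converge along subsequences to solutions of bounded energy. This is a fractional counterpart of De Giorgi's conjecture on nonlinear wave equations, and it includes quasilinear and supercritical equations. For orders below one no compactness is needed, the solution is unique, and the whole family converges at the rate $\e^{1/2}$ in the parameter of the problem. Mechanical systems with a semiconvex potential and friction of variable order are treated as well.
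\end{abstract}

\maketitle

\section{Introduction}

Fractional derivatives entered the calculus of variations with Riewe's attempt to derive equations with friction from an action \cite{Riewe}. The attempt met a lasting obstacle. Integration by parts turns a left derivative into a right one, so the Euler--Lagrange equation at time $t$ involves the trajectory after $t$. The equations of viscoelasticity and of anomalous diffusion involve only its past. The usual remedies double the unknowns or change the rules of variation; see \cite{CI,DY} and the references there.

In the problem of Herglotz \cite{Herglotz} one minimizes the final value of an action $z$ defined by $\dot z=L$, where $L$ may depend on $z$. Fractional Lagrangians were considered by Almeida and Malinowska \cite{AM}, and variable orders, in one and in several independent variables, by Tavares, Almeida and Torres \cite{TAT}. For $L=L(t,x,\LC x,z)$, the necessary condition of \cite{TAT} is
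\[
\lambda\,\partial_2L+\RD\left(\lambda\,\partial_3L\right)=0,
\qquad \lambda(t)=\exp\Big(-\int_0^t\partial_4L\,d\tau\Big).
\]
Our starting point is that $\lambda$ stands inside the right derivative. It therefore controls how far the equation looks into the future. If $\partial_4L=1/\e$ and the order is constant, then $\e^\alpha\lambda^{-1}\,\RD\,\lambda$ is formally $(1-\e\partial_t)^\alpha$, which tends to the identity. This suggests minimizing $z(T)$ subject to
\begin{equation}\label{eq:herglotz}
\dot z=\frac12\Big|\e^{\alpha(t,t)/2}\,\LC x\Big|^2+E(x)-(f,x)+\frac z\e,
\qquad z(0)=0,
\end{equation}
and asking whether, as $\e\to0$, the minimizers converge to a solution of the causal equation
\begin{equation}\label{eq:causal}
\LC x+\partial E(x)\ni f .
\end{equation}

We answer this question for semiconvex energies $E$ on a Hilbert space and compatible initial data. The order is smooth in time, measurable in space, and stays in a compact subset of $(0,2)$. It may cross the value $1$, so that \eqref{eq:causal} changes between diffusive and wave-like behavior. When the energy has compact sublevel sets, the minimizers converge along subsequences to solutions of \eqref{eq:causal} (Theorem~\ref{thm:main}). For orders below one, compactness is unnecessary and the whole family converges to the unique solution at the rate $\e^{1/2}$ (Theorem~\ref{thm:rate}). Adding inertia gives a minimum principle of the same kind for finite-dimensional mechanical systems with fractional friction (Theorem~\ref{thm:inertia}).

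The closest earlier results concern integer orders. For $\alpha=2$ and the defocusing semilinear wave equation, the convergence was conjectured by De Giorgi \cite{DG}. It was proved on bounded time intervals by Stefanelli \cite{St} and on the half-line by Serra and Tilli \cite{ST1}. For quasilinear energies, \cite{ST2} provides a limit but does not identify it as a solution. Below order two we are able to make this identification. For $\alpha=1$, convergence at the rate $\e^{1/2}$ is due to Mielke and Stefanelli \cite{MS}. To our knowledge, the results of this paper are new even for a constant fractional order.

The theorems also prove existence for \eqref{eq:causal}. Nonlinear equations with convolution kernels are studied in \cite{Akagi,Baj,Grip}, and linear equations whose order depends on space or on time in \cite{KSY,Zheng}. We know of no earlier existence theorem for nonlinear equations whose leading order varies in both space and time across $(0,2)$.

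The difficulty is that the value of the action says almost nothing about times $t\gg\e$. Serra and Tilli reach those times by reparametrizing the trajectory. With a variable order, a reparametrized trajectory need not have finite action. We instead move the trajectory towards an exponential average of its own past. The resulting quadratic form is sectorial, uniformly in $\e$, when the order lies between $0$ and $2$, and this property survives variation of the order. Convex comparison, exponential averages and the notion of variational solution are used for $\alpha=1$ in \cite{BDM}. The use of smoothing by memory to treat a monotone nonlinearity is familiar from Volterra equations \cite{Grip}, and symbols of variable order go back to \cite{UB}.

\section{Preliminaries}

\subsection{Caputo derivatives of variable order}

Let $\Omega$ be a $\sigma$-finite measure space such that the real space $H=L^2(\Omega)$ is separable. We write $(\cdot,\cdot)$ and $|\cdot|$ for its inner product and norm. A finite set $\Omega$ gives $H=\R^d$, and an open set $\Omega\subset\R^n$ gives fields. Fix $T>0$ and $k\in\{1,2\}$. Throughout the paper the order satisfies the following hypothesis.
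\begin{enumerate}
\item[(A)] The function $\alpha(t,\tau,s)$ on $\R^2\times\Omega$ is measurable in $s$ and $C^\infty$ in $(t,\tau)$. Each derivative in $(t,\tau)$ is bounded on $\R^2\times\Omega$, and
\[
0<\alpha_-\le\alpha\le\alpha_+<k .
\]
\end{enumerate}
An order with these properties on $[0,T]^2\times\Omega$ can be extended, after an arbitrarily small enlargement of $[\alpha_-,\alpha_+]$. We choose the lower bound so that $\alpha_-\le1$, and put
\[
a(t,s)=\alpha(t,t,s),\qquad \theta=\max\Big\{0,\frac{\alpha_+-1}2\Big\}<\frac12 .
\]
All operators in time act for each fixed $s$, and $s$ is usually omitted.

\begin{definition}[cf.\ \cite{TAT,TAT2}]
The left Caputo derivative and the right Riemann--Liouville derivative are
\begin{align*}
\LC x(t)&=\int_0^t\frac{(t-\tau)^{k-1-\alpha(t,\tau)}}{\Gamma(k-\alpha(t,\tau))}\,x^{(k)}(\tau)\,d\tau,\\
\RD\varphi(t)&=\Big(-\frac d{dt}\Big)^k\int_t^T\frac{(\tau-t)^{k-1-\alpha(\tau,t)}}{\Gamma(k-\alpha(\tau,t))}\,\varphi(\tau)\,d\tau .
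\end{align*}
\end{definition}

For $k=1$ these are the operators of \cite{TAT}. For $k=2$ the order may cross $1$. If it does not depend on $\tau$ and $\dot x(0)=0$, the two Caputo derivatives agree wherever $\alpha<1$.

Fix initial data $x_0,x_1\in H$, with $x_1=0$ when $k=1$, and let $\ell(t)=x_0+tx_1$. We denote by $[\cdot,\cdot]$ the pairing of the dual space $H^\theta(0,T;H)'$ with the Sobolev space $H^\theta(0,T;H)$.

\begin{definition}
For $x\in L^2(0,T;H)$ and $w\in H^\theta(0,T;H)'$, we write $\LC x=w$ if
\begin{equation}\label{eq:weak}
[w,\varphi]=\int_0^T\big(x-\ell,\RD\varphi\big)\,dt
\qquad\text{for all }\varphi\in C_c^\infty([0,T);H).
\end{equation}
The trajectory $x$ is \emph{admissible} if this holds with $w\in L^2(0,T;H)$.
\end{definition}

Since $\theta<1/2$, the test functions are dense in $H^\theta(0,T;H)$, so $w$ is unique. The initial conditions are part of \eqref{eq:weak}. If $x\in H^k(0,T;H)$ and $x^{(j)}(0)=x_j$ for $j<k$, integration by parts shows that the two definitions agree.

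\subsection{Symbols of variable order}

For $\sigma\ge1$, $0<\e\le1/(4\sigma)$ and $\xi\in\R$, set
\[
p=\sigma+i\xi,\qquad \kappa=\frac1\e-2\sigma,\qquad q=\e(p+\kappa)=1-\e\bar p .
\]
From $\e|p|\le|q|\le1+\e|p|$ we get
\begin{equation}\label{eq:pq}
\frac12\le\e\kappa\le1,\qquad \re q\ge\frac34,\qquad \frac45\,\sigma\le\Big|\frac pq\Big|\le\frac1\e .
\end{equation}
Until $\sigma$ is fixed, constants are independent of $\sigma$, $\e$ and $s$, unless a subscript says otherwise.

Let $L^2_\sigma$ be the space with inner product $\langle v,y\rangle=\int_\R e^{-2\sigma t}(v,y)\,dt$ and norm $\|\cdot\|$, complexified when necessary. Let $\mathcal S$ be the Schwartz space. For $v\in e^{\sigma t}\mathcal S$ define
\[
\hat v(p)=\int_\R e^{-pt}v(t)\,dt,\qquad
\Op(g)v(t)=\frac1{2\pi}\int_\R e^{pt}g(t,\xi)\hat v(p)\,d\xi .
\]
This is the usual pseudodifferential operator, conjugated by $e^{\sigma t}$. A \emph{weight} is a function
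\[
m=|p|^{c_1+c_2a(t)}|q|^{c_3+c_4a(t)}
\]
with fixed real numbers $c_i$. We write $g\in S(m)$ if
\[
|\partial_t^j\partial_\xi^lg|\le C_{jl}\,m\,|p|^{j/2-l}\qquad\text{for all }j,l\ge0 .
\]
Both $m$ and $p^{c_1+c_2a}q^{c_3+c_4a}$ belong to $S(m)$, because a derivative in $t$ costs only a logarithm.

These are H\"ormander's classes for the metric $|p|\,dt^2+|p|^{-2}d\xi^2$, whose Planck function is $|p|^{-1/2}\le\sigma^{-1/2}$. The metric and the weights are slowly varying and temperate, with uniform constants. Indeed, for $p'=\sigma+i\xi'$,
\[
\frac{|p|}{|p'|}+\frac{|p'|}{|p|}\le C\Big(1+\frac{|\xi-\xi'|^2}{|p|}\Big),\qquad
|p|^{|a(t)-a(t')|}\le C\big(1+|p|^2|t-t'|^2\big)^2 .
\]
The left sides are bounded when $|\xi-\xi'|\le|p|/2$ and $|t-t'|\le|p|^{-1/2}$, respectively, and in the other cases the inequalities are immediate. The same holds with $q,q'$ in place of $p,p'$ on the left. We may therefore use the following standard result.

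\begin{theorem}[See {\cite[Sections 18.5--18.6]{Hor} and \cite[Chapter 2]{Lerner}}]\label{thm:calc}
Let $g_i\in S(m_i)$, $i=1,2$. Then $\Op(g_i)$ is continuous on $e^{\sigma t}\mathcal S$ and on $e^{\sigma t}\mathcal S'$, and
\[
\Op(g_1)\Op(g_2)-\Op(g_1g_2)\in\Op S(m_1m_2|p|^{-1/2}),\qquad
\Op(g_1)^*-\Op(\bar g_1)\in\Op S(m_1|p|^{-1/2}).
\]
Operators with symbols in $S(1)$ are bounded on $L^2_\sigma$. Each bound depends only on finitely many of the $C_{jl}$ and on the constants of slow variation and temperance.
\end{theorem}

By uniformity in $s$, these estimates can be integrated over $\Omega$, and so they hold for functions with values in $H$. Put $\|v\|_m=\|\Op(m)v\|$.

\begin{lemma}\label{lem:garding}
Let $m,m_1,m_2$ be weights bounded below by a positive constant. For large $\sigma$ and $v,y\in e^{\sigma t}\mathcal S$, the following hold.
\begin{enumerate}
\item[(a)] If $g\in S(m_1m_2)$, then $|\langle\Op(g)v,y\rangle|\le C\|v\|_{m_1}\|y\|_{m_2}$. In particular, $m\le Cm_1$ implies $\|v\|_m\le C'\|v\|_{m_1}$.
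\item[(b)] If $g\in S(m^2)$ and $\re g\ge cm^2$ with $c>0$, then $\re\langle\Op(g)v,v\rangle\ge\frac c4\|v\|_m^2$.
\end{enumerate}
In {\rm(a)}, the threshold for $\sigma$ does not depend on $g$.
\end{lemma}

\begin{proof}
The operator $Z=1-\Op(1/m)\Op(m)$ has its symbol in $S(|p|^{-1/2})$. Its norm is thus at most $C\sigma^{-1/2}\le1/2$, which gives $\|v\|\le C\|v\|_m$. For a large fixed $n$,
\[
v=(1+Z+\dots+Z^{n-1})\Op(1/m)\Op(m)v+Z^nv=P\Op(m)v+P'v
\]
with $P,P'\in\Op S(1/m)$. Insert this identity for $v$ with $m_1$, and for $y$ with $m_2$. The four resulting operators have symbols in $S(1)$, and (a) follows.

For (b), let $g_1=(\re g-cm^2/2)^{1/2}\in S(m)$. Modulo $\sigma^{-1/2}\Op S(m^2)$, the symmetric part of $\Op(g)$ equals $\Op(g_1)^*\Op(g_1)+\frac c2\Op(m)^*\Op(m)$. By (a), the error is absorbed when $\sigma$ is large.
\end{proof}

\subsection{The admissible trajectories}

On the whole line, define
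\[
Dv(t)=\int_0^\infty K(t,r)\,v^{(k)}(t-r)\,dr,\qquad
K(t,r)=\frac{r^{k-1-\alpha(t,t-r)}}{\Gamma(k-\alpha(t,t-r))}.
\]
Then $D=\Op(d)$, where $d(t,p)=p^k\int_0^\infty e^{-pr}K(t,r)\,dr$.

\begin{lemma}\label{lem:symbol}
For $\re p\ge1$ we have $d(t,p)=p^{a(t)}(1+\rho(t,p))$, with $|\partial_t^j\partial_p^l\rho|\le C_{jl}|p|^{-1/2-l}$.
\end{lemma}

\begin{proof}
The kernel $K_0=r^{k-1-a(t)}/\Gamma(k-a(t))$ has Laplace transform $p^{a(t)-k}$. Let $K_1=K-K_0$. Since $\alpha(t,t-r)-a(t)$ is $r$ times a smooth function,
\[
|\partial_t^j\partial_r^nK_1|\le C_{jn}\,r^{k-a(t)-1/4-n}\qquad(0<r\le2),
\]
where the exponent $1/4$ absorbs powers of $\log r$. For $r\ge2$ these derivatives are $O(r^k)$.

Split $\int_0^\infty e^{-pr}r^l\partial_t^jK_1\,dr$ by a smooth cutoff between $r=1/|p|$ and $r=2/|p|$. Estimate the inner part directly, and integrate the outer part by parts $l+k+2$ times. Both parts are $O(|p|^{a(t)-k-3/4-l})$. Finally $\rho=p^{k-a(t)}\int_0^\infty e^{-pr}K_1\,dr$, and the logarithms produced by differentiating the first factor are $O(|p|^{1/4})$.
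\end{proof}

An operator is \emph{causal} if, for each $t_0$, it preserves the property of vanishing on $(-\infty,t_0)$. If $\Op(g)$ is causal on $e^{\sigma t}\mathcal S$, then by duality it is causal on distributions. Let $X$ be the completion of $C_c^\infty((0,\infty);H)$ in the norm $\|\cdot\|_{|p|^a}$. It contains every element of $e^{\sigma t}\mathcal S$ that vanishes for $t<0$. Causal operators with symbols in $S(1)$ preserve it.

\begin{lemma}\label{lem:adm}
For large $\sigma$, the space $X$ embeds in $L^2_\sigma$, and $D$ is an isomorphism of $X$ onto $L^2_\sigma(0,\infty;H)$ with causal inverse. A trajectory $x$ is admissible if and only if $x=\ell+v$ on $(0,T)$ for some $v\in X$. In that case $\LC x=Dv$ on $(0,T)$, and $v$ can be chosen so that $Dv=0$ on $(T,\infty)$.
\end{lemma}

\begin{proof}
The symbol of $D^*D$ is $|p|^{2a}$ modulo $S(|p|^{2a-1/2})$. By Lemma~\ref{lem:garding}, $\|Dv\|$ is equivalent to $\|v\|_{|p|^a}$, which dominates $\|v\|$. As $D$ is continuous on distributions, $X$ embeds in $L^2_\sigma$, and $D$ is injective on $X$ with closed range.

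The fractional integral
\[
Iw(t)=\Op(p^{-a})w(t)=\frac1{\Gamma(a(t))}\int_0^\infty r^{a(t)-1}w(t-r)\,dr
\]
is bounded and causal. By Theorem~\ref{thm:calc}, for every large $\sigma$,
\begin{equation}\label{eq:param}
DI=1-Z_1,\qquad ID=1-Z_2,\qquad \|Z_i\|_{L^2_\sigma\to L^2_\sigma}\le\tfrac12 .
\end{equation}
The $Z_i$ are causal, and hence so are the $(1-Z_i)^{-1}$. The range of $D$ contains the dense set $(1-Z_1)C_c^\infty((0,\infty);H)$. So $D$ is onto, and $D^{-1}=(1-Z_2)^{-1}I$ is causal.

For $x=\ell+v$ with $v\in X$, identity \eqref{eq:weak} holds with $w=Dv$ by density. Conversely, let $x$ be admissible, and extend $u=x-\ell$ and $w=\LC x$ by zero. Then \eqref{eq:weak} says that $Du=w$ on $(-\infty,T)$. Applying $I$ and then $(1-Z_2)^{-1}$, we find $u=D^{-1}w$ on that half-line. Take $v=D^{-1}w$.
\end{proof}

\section{Herglotz's principle and its causal limit}\label{sec:main}

We make the following assumptions on the energy and the data.
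\begin{enumerate}
\item[(B1)] $E(y)=\Phi(y)-\frac\Lambda2|y|^2$, where $\Lambda\ge0$ and $\Phi:H\to[0,\infty]$ is convex and lower semicontinuous.
\item[(B2)] $\Phi(x_0)<\infty$ and $f\in C^1([0,T];H)$.
\item[(B3)] $\Phi(y+x_1)\le C_1(1+\Phi(y))$ for all $y\in H$.
\end{enumerate}
Condition (B3) holds trivially if $x_1=0$. Together with convexity, it shows that $\Phi(\ell)$ is bounded on $[0,T]$.

The Herglotz problem consists in minimizing $z(T)$ over all admissible trajectories, with $z$ given by \eqref{eq:herglotz}. The final state is free. Solving for $z$, we obtain
\[
z(T)=e^{T/\e}\int_0^Te^{-t/\e}\Big(\frac12\big|\e^{a/2}\,\LC x\big|^2+E(x)-(f,x)\Big)\,dt\in(-\infty,\infty].
\]

\begin{definition}
A \emph{solution} of \eqref{eq:causal} is a function $x\in H^\theta(0,T;H)$ such that $\Phi(x)\in L^1(0,T)$, the derivative $w=\LC x$ exists in the sense of \eqref{eq:weak}, and
\begin{equation}\label{eq:VI}
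[w,Y-x]+\int_0^T\big(\Phi(Y)-\Phi(x)-(\Lambda x+f,Y-x)\big)\,dt\ge0
\qquad\text{for all }Y\in H^\theta(0,T;H).
\end{equation}
\end{definition}

When $\alpha_+\le1$ we have $\theta=0$, and \eqref{eq:VI} means that $f+\Lambda x-\LC x\in\partial\Phi(x)$ for almost every $t$. The next two theorems are our main results.

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and {\rm(B1)--(B3)}. For small $\e>0$, the Herglotz problem is strictly convex and has a unique minimizer $x_\e$. Suppose in addition that the sets $\{y\in H:\Phi(y)+|y|\le c\}$ are compact. Then every sequence $\e\to0$ has a subsequence along which
\[
x_\e\to x\quad\text{in }L^2(0,T;H),\qquad \int_0^T\Phi(x_\e)\,dt\to\int_0^T\Phi(x)\,dt,
\]
where $x$ is a solution of \eqref{eq:causal}. Moreover,
\begin{equation}\label{eq:reg}
x\in H^{(1+\alpha_-)/2}(0,T;H)\subset C([0,T];H),\qquad x(0)=x_0,\qquad \sup_{[0,T]}\Phi(x)<\infty .
\end{equation}
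\end{theorem}

\begin{theorem}\label{thm:rate}
Assume {\rm(A)}, {\rm(B1)--(B3)} and $\alpha_+<1$. Then \eqref{eq:causal} has exactly one solution $x$. It satisfies \eqref{eq:reg}, and for small $\e$,
\begin{equation}\label{eq:rate}
\|x_\e-x\|_{H^{\alpha_-/2}(0,T;H)}\le C\e^{1/2}.
\end{equation}
The constant and the range of $\e$ depend on $\Phi$ and $x_0$ only through $C_1$ and upper bounds for $\Phi(x_0)$ and $|x_0|$.
\end{theorem}

\subsection{Three estimates for the kinetic term}

For $\nu>0$, consider the average over the past
\[
J_\nu v(t)=\int_0^\infty\nu e^{-\nu r}v(t-r)\,dr .
\]
Define the causal operators
\[
J=J_\kappa,\qquad G=\kappa(1-J)=\frac d{dt}J,\qquad B=\e^{a}e^{-\kappa t}De^{\kappa t}.
\]
Their symbols are $\e\kappa/q$, $\e\kappa p/q$ and $b=q^a(1+\rho(t,p+\kappa))$, respectively. We use the weights
\[
M=|p|^{(1+a)/2}|q|^{(a-1)/2},\qquad N=|pq|^{a/2}.
\]
By \eqref{eq:pq} they are bounded below, and
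\begin{equation}\label{eq:weights}
N\le CM,\qquad |p/q|^{1+\alpha_-}\le CM^2,\qquad |p|^{a+\alpha_-}\le CM^2,\qquad |p|^a\le CM|p|^\theta .
\end{equation}
Also $N\le C|p|^a$ and $M\le C_\e|p|^a$, so that both norms are continuous on $X$.

\begin{lemma}\label{lem:key}
For large $\sigma$, $0<\e\le1/(4\sigma)$ and $v,y\in X$,
\begin{gather}
\langle Dv,BGv\rangle\ge c\|v\|_M^2,\label{eq:pos}\\
|\langle Dv,(B-1)y\rangle|\le C\e^{1/2}\|v\|_M\|y\|_N .\label{eq:cons}
\end{gather}
If $\alpha_+<1$, then also
\begin{equation}\label{eq:mono}
\langle Dv,Bv\rangle\ge c\|v\|_N^2,\qquad \langle Dv,v\rangle\ge c\|v\|_{|p|^{a/2}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By density we may take $v$ and $y$ smooth. Modulo $S(M^2|p|^{-1/2})$, the symbol of $(BG)^*D$ is
\[
\e\kappa\,\bar q^{\,a}\,\frac{\bar p}{\bar q}\,p^a=\e\kappa\,M^2\,e^{i(a-1)(\arg p-\arg q)} .
\]
The arguments of $p$ and $q$ lie in $(-\pi/2,\pi/2)$, and both have the sign of $\xi$. They therefore differ by less than $\pi/2$. Since $\sup|a-1|<1$, the real part is at least $cM^2$. For large $\sigma$ the same is true of the full symbol, and Lemma~\ref{lem:garding}(b) gives \eqref{eq:pos}. The same argument proves \eqref{eq:mono}, where the principal symbols are $N^2e^{ia(\arg p-\arg q)}$ and $p^a$.

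Next we show that
\begin{equation}\label{eq:b}
b-1\in\e^{1/2}S\big(|p|^{1/2}|q|^{a-1/2}\big).
\end{equation}
The term $q^a\rho(t,p+\kappa)$ lies in $\e^{1/2}S(|q|^{a-1/2})$ by Lemma~\ref{lem:symbol}. It remains to consider $q^a-1$. Where $\e|p|\ge1$, we have $\e^{1/2}|p|^{1/2}|q|^{a-1/2}\ge c|q|^a$, which suffices. Where $\e|p|\le1$, the function $q^a-1$ is the product of $q-1=-\e\bar p$ and a smooth function of $(a,q)$ on a compact set. This proves \eqref{eq:b}. Hence $(B-1)^*D$ has its symbol in $\e^{1/2}S(MN)$, and \eqref{eq:cons} follows from Lemma~\ref{lem:garding}(a).
\end{proof}

For $T'>0$, the function $D^{-1}(1_{(0,T')}Dv)$ agrees with $v$ before $T'$. Applying \eqref{eq:pos} to it and using causality, we get
\begin{equation}\label{eq:trunc}
\int_0^{T'}e^{-2\sigma t}(Dv,BGv)\,dt\ge0\qquad(v\in X,\ T'>0).
\end{equation}

\subsection{The minimizers}

\begin{lemma}\label{lem:exist}
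For small $\e$, the Herglotz problem is strictly convex and has a unique minimizer.
\end{lemma}

\begin{proof}
For small $\e$ we have $\e^{a(t)-a(t-r)}\le\e^{-Cr}\le e^{r/(4\e)}$. Consequently
\[
e^{-r/(2\e)}r^{a(t)-1}\e^{-a(t-r)}\le\e^{-1}e^{-r/(4\e)}\big((r/\e)^{\alpha_--1}+(r/\e)^{\alpha_+-1}\big),
\]
and the integral of the right side over $r>0$ does not depend on $\e$. Now use $v=IDv+Z_2v$, causality, and \eqref{eq:param} with $1/(2\e)$ in place of $\sigma$. Young's inequality gives, first for smooth $v$ and then for $v\in X$,
\[
\int_0^Te^{-t/\e}|v|^2dt\le4\int_0^Te^{-t/\e}|IDv|^2dt\le C\e^{\alpha_-}\int_0^Te^{-t/\e}|\e^{a/2}Dv|^2dt .
\]
When $C\Lambda\e^{\alpha_-}\le1/2$, the kinetic term therefore absorbs $-\Lambda|v|^2/2$. Thus $z(T)$ is a strictly convex, coercive and lower semicontinuous function of $\LC x\in L^2(0,T;H)$. It is finite at $x=\ell$, and the direct method applies.
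\end{proof}

Write $x_\e=\ell+v_\e$, with $v_\e\in X$ and $Dv_\e=0$ on $(T,\infty)$. For $y\in X$, the function $e^{\kappa t}y$ agrees on $(0,T)$ with an element of $X$. The first variation of the kinetic term in this direction is
\begin{equation}\label{eq:var}
\int_0^Te^{-t/\e}\big(Dv_\e,\e^aD(e^{\kappa t}y)\big)\,dt=\langle Dv_\e,By\rangle .
\end{equation}
Compare $x_\e$ with $x_\e+\delta e^{\kappa t}(y-v_\e)$, use the convexity of $\Phi$, and let $\delta\downarrow0$. This gives, for all $y\in X$,
\begin{equation}\label{eq:VIe}
\langle Dv_\e,B(y-v_\e)\rangle+\int_0^Te^{-2\sigma t}\big(\Phi(\ell+y)-\Phi(x_\e)-(\Lambda x_\e+f,y-v_\e)\big)\,dt\ge0 .
\end{equation}

\begin{lemma}\label{lem:apriori}
For each sufficiently large $\sigma$ and all small $\e$,
\[
\|v_\e\|_M+\int_0^T\Phi(x_\e)\,dt\le C_\sigma .
\]
\end{lemma}

\begin{proof}
We drop the index $\e$ and extend $x$ by $x_0$ to negative times. Let $\Theta=J[\Phi(x)]$. Then
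\[
\Theta(0)=\Phi(x_0),\qquad \dot\Theta=\kappa(\Phi(x)-\Theta),\qquad \Phi(Jx)\le\Theta,
\]
the last relation being Jensen's inequality. On $(0,T)$ we have $Gv=\kappa(x-Jx)-(1-e^{-\kappa t})x_1$.

Let $\chi:\R\to[0,1]$ be smooth, with bounded derivatives. For small $\delta>0$, the admissible trajectory $x^\delta=x-\delta e^{\kappa t}\chi Gv$ is at each time a convex combination of $x$, $Jx$ and $x+x_1$. By (B3),
\[
\Phi(x^\delta)-\Phi(x)\le\delta e^{\kappa t}\chi\big(-\dot\Theta+C_1(1+\Phi(x))\big).
\]
Minimality and \eqref{eq:var} now yield
\begin{equation}\label{eq:basic}
\langle Dv,B(\chi Gv)\rangle+\int_0^T\chi e^{-2\sigma t}\dot\Theta\,dt
\le\int_0^T\chi e^{-2\sigma t}\big(C_1(1+\Phi(x))+(\Lambda x+f,Gv)\big)\,dt .
\end{equation}

To estimate the last term, put $u=Jv$, so that $Gv=\dot u$ and $v=u+\dot u/\kappa$. For $T'\le T$,
\[
\int_0^{T'}e^{-2\sigma t}(v,Gv)\,dt\le\frac12\sup_te^{-2\sigma t}|u|^2+\sigma\|u\|^2+\frac1\kappa\|\dot u\|^2 .
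\]
We have $|\hat u|\le|\hat v|/|q|$, and \eqref{eq:weights} gives $\int|p/q|^{1+\alpha_-}|\hat v|^2d\xi\le C\|v\|_M^2$. Each of the three terms is therefore at most $C\sigma^{-\alpha_-}\|v\|_M^2$. For the first, use the Cauchy--Schwarz inequality and
\[
\int_\R|p|^{-1-\alpha_-}|q|^{\alpha_--1}\,d\xi\le C\sigma^{-\alpha_-}.
\]
For the other two, use Plancherel's theorem and
\[
\sigma|q|^{-2}+\kappa^{-1}|p/q|^2\le C|p/q|\le C\sigma^{-\alpha_-}|p/q|^{1+\alpha_-}.
\]
The contribution of $(\Lambda\ell+f,\dot u)$ is integrated by parts. Altogether,
\begin{equation}\label{eq:lower}
\int_0^{T'}e^{-2\sigma t}(\Lambda x+f,Gv)\,dt\le C\Lambda\sigma^{-\alpha_-}\|v\|_M^2+C_\sigma\|v\|_M\qquad(T'\le T).
\end{equation}

Let $P=\int_0^Te^{-2\sigma t}\Phi(x)\,dt$ and $Q=\int_0^Te^{-2\sigma t}\dot\Theta\,dt$. Since $\Theta=\Phi(x)-\dot\Theta/\kappa\ge0$, integration by parts gives $Q\ge-\Phi(x_0)+2\sigma(P-Q/\kappa)$. Thus
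\[
Q\ge\e\kappa\big(2\sigma P-\Phi(x_0)\big)\ge\sigma P-\Phi(x_0).
\]
Taking $\chi=1$ in \eqref{eq:basic} and using \eqref{eq:pos} and \eqref{eq:lower}, we arrive at
\[
(c-C\Lambda\sigma^{-\alpha_-})\|v\|_M^2+(\sigma-C_1)P\le\Phi(x_0)+C_1T+C_\sigma\|v\|_M .
\]
The lemma follows when $\sigma$ is large.
\end{proof}

We now fix $\sigma$, and constants may depend on it. If $\alpha_+<1$, we take $\sigma$ so large that $\Lambda\|v\|^2$ is at most half of each right side in \eqref{eq:mono}. This is possible because both weights there are at least $c\sigma^{\alpha_-/2}$.

\subsection{Passage to the limit}

The symbol $p/(p+\nu)$ of $1-J_\nu$ lies in $\nu^{-\alpha_-}S(|p|^{\alpha_-})$, uniformly for $\nu\ge1$. Hence \eqref{eq:weights} and Lemma~\ref{lem:apriori} give
\begin{equation}\label{eq:tail}
\|x_\e-J_\nu x_\e\|_{L^2(0,T;H)}+\big|\langle Dv_\e,v_\e-J_\nu v_\e\rangle\big|\le C\nu^{-\alpha_-},
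\end{equation}
where $x_\e=x_0$ for $t<0$, as before. The second bound will allow us to treat an arbitrary convex $\Phi$.

\begin{lemma}\label{lem:limit}
Suppose that $x_\e\to x$ in $L^2(0,T;H)$ along a sequence $\e\to0$. Then $x$ is a solution of \eqref{eq:causal} and satisfies \eqref{eq:reg}. Moreover $\int_0^T\Phi(x_\e)\,dt\to\int_0^T\Phi(x)\,dt$.
\end{lemma}

\begin{proof}
We may pass to subsequences, and so assume that $v_\e\rightharpoonup v$ in $L^2_\sigma$. Then $v=0$ for $t<0$ and $v=x-\ell$ on $(0,T)$. Since $q\to1$ locally uniformly in $\xi$, the second inequality in \eqref{eq:weights} gives $\int|p|^{1+\alpha_-}|\hat v|^2d\xi<\infty$. This proves the first two assertions of \eqref{eq:reg}. By the last inequality in \eqref{eq:weights}, $Dv_\e$ is bounded in $H^\theta(0,T;H)'$. We may assume that it converges weakly to some $w$, and \eqref{eq:weak} shows that $w=\LC x$.

For fixed $\nu$, causality gives $J_\nu v_\e\to J_\nu v$ strongly in $H^1(0,T;H)$. Also $J_\nu v\to v$ in $H^\theta(0,T;H)$ as $\nu\to\infty$. Together with \eqref{eq:tail}, this proves
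\[
\langle Dv_\e,v_\e\rangle\to[w,e^{-2\sigma t}v].
\]
Let $Y=\ell+y$ with $y\in C_c^\infty((0,T);H)$. By \eqref{eq:cons}, replacing $B$ by $1$ in \eqref{eq:VIe} causes an error $O(\e^{1/2})$. Therefore
\begin{equation}\label{eq:limsup}
\limsup_{\e\to0}\int_0^Te^{-2\sigma t}\Phi(x_\e)\,dt
\le[w,e^{-2\sigma t}(Y-x)]+\int_0^Te^{-2\sigma t}\big(\Phi(Y)-(\Lambda x+f,Y-x)\big)\,dt .
\end{equation}

This extends to every $Y\in H^\theta(0,T;H)$ with $\Phi(Y)\in L^1$. Indeed, let
\[
Y_n=(1-\zeta_n)\ell+\zeta_n(\eta_n*Y).
\]
Here $\zeta_n\in C_c^\infty(0,T)$ is a standard cutoff at distance $1/n$ from the endpoints, and $\eta_n$ is a mollifier of sufficiently small radius. Since $\theta<1/2$, we have $Y_n\to Y$ in $H^\theta$ \cite[Chapter 1, Section 11]{LM}. By convexity, $\Phi(Y_n)\le(1-\zeta_n)\Phi(\ell)+\zeta_n\,\eta_n*\Phi(Y)$, and the right side tends to $\Phi(Y)$ in $L^1$.

By Fatou's lemma, $\Phi(x)\in L^1$ and the left side of \eqref{eq:limsup} is at least $\int_0^Te^{-2\sigma t}\Phi(x)\,dt$. Replacing $Y$ by $x+e^{2\sigma(t-T)}(Y-x)$ and using convexity, we obtain \eqref{eq:VI}. The choice $Y=x$ in \eqref{eq:limsup} gives convergence of the weighted energies. Fatou's lemma, applied with the weights $e^{-2\sigma T}$ and $e^{-2\sigma t}-e^{-2\sigma T}$, then gives convergence of the unweighted ones.

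It remains to bound $\Phi(x(t))$. In \eqref{eq:basic}, take $\chi$ nonincreasing with $\chi(0)=1$ and $\chi(T)=0$. On $(0,T)$ such a function is an average of the indicators $1_{(0,T')}$. Hence $\langle Dv_\e,\chi BGv_\e\rangle\ge0$ by \eqref{eq:trunc}. By \eqref{eq:lower}, the right side of \eqref{eq:basic} is bounded above independently of $\chi$. By \eqref{eq:b} and Theorem~\ref{thm:calc}, the commutator $B\chi-\chi B$ has its symbol in $\e^{1/2}S(|q|^{a-1/2})$, with constants depending on $\chi$. Its contribution is thus at most $C_\chi\e^{1/2}\|v_\e\|_M^2$. An integration by parts now gives
\[
\int_0^T(-\dot\chi)\,e^{-2\sigma t}\,\Phi(Jx_\e)\,dt\le C+C_\chi\e^{1/2}.
\]
By \eqref{eq:tail}, $Jx_\e\to x$ in $L^2$, so that $\int_0^T(-\dot\chi)e^{-2\sigma t}\Phi(x)\,dt\le C$. Since $-\dot\chi$ may be any smooth probability density supported in $(0,T)$, the function $\Phi(x)$ is essentially bounded. By continuity of $x$ and lower semicontinuity of $\Phi$, it is bounded everywhere.
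\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is Lemma~\ref{lem:exist}. For fixed $\nu$, the functions $J_\nu x_\e$ are bounded in $H^1(0,T;H)$. By Jensen's inequality and Lemma~\ref{lem:apriori}, $\Phi(J_\nu x_\e(t))\le\Phi(x_0)+C\nu$. Their values therefore lie in a compact set, and by the Arzel\`a--Ascoli theorem they form a precompact family in $C([0,T];H)$. By \eqref{eq:tail}, the family $(x_\e)$ is precompact in $L^2(0,T;H)$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\e'<\e$, mark the objects belonging to $\e'$ with a prime, and put $u=v_\e-v_{\e'}$. Add \eqref{eq:VIe} for $\e$ with $y=v_{\e'}$ to \eqref{eq:VIe} for $\e'$ with $y=v_\e$. The terms containing $\Phi$ and $f$ cancel, and
\[
\langle Du,Bu\rangle\le\Lambda\|u\|^2+\langle Dv_{\e'},(B'-1)u\rangle-\langle Dv_{\e'},(B-1)u\rangle .
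\]
Since $|q'|\le C|q|$ and $a<1$, we have $N'\le CN$ and $M\le CM'$. By \eqref{eq:mono}, \eqref{eq:cons} and the choice of $\sigma$,
\[
\|u\|_N^2\le C\e^{1/2}\|v_{\e'}\|_{M'}\|u\|_N\le C\e^{1/2}\|u\|_N .
\]
As $N\ge c|p|^{\alpha_-/2}$, the family $(x_\e)$ is Cauchy in $H^{\alpha_-/2}(0,T;H)$. Its limit satisfies \eqref{eq:rate} and is a solution by Lemma~\ref{lem:limit}. The dependence of the constants is that of Lemmas~\ref{lem:exist} and~\ref{lem:apriori}.

Any two solutions are admissible, because $\theta=0$. By Lemma~\ref{lem:adm}, their difference extends to some $u\in X$ with $Du=0$ after $T$. Monotonicity of $\partial\Phi$ gives $(Du,u)\le\Lambda|u|^2$ almost everywhere. The second inequality in \eqref{eq:mono} then forces $u=0$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:rate}, uniqueness holds on every interval $[0,T']$. The limit on $[0,T']$ thus depends neither on the horizon $T$ nor on the force after $T'$. For $\alpha_+\ge1$ we do not assert uniqueness, nor convergence of the whole family.
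\end{remark}

\section{The case of mechanical systems}

We return to the question with which the subject began. Let $H=\R^d$ and $k=1$, and let $\mu>0$ be a mass. In this section the initial velocity $x_1$ may be nonzero. We minimize $z(T)$ over all $x\in H^2(0,T;\R^d)$ with $x(0)=x_0$ and $\dot x(0)=x_1$, where
\[
\dot z=\frac{\mu\e^2}2|\ddot x|^2+\frac12\big|\e^{a/2}\,\LC x\big|^2+E(x)-(f,x)+\frac z\e,\qquad z(0)=0 .
\]

\begin{theorem}\label{thm:inertia}
Assume {\rm(A)} with $k=1$, {\rm(B1)--(B3)}, and $E\in C^2(\R^d)$. For small $\e$ there is a unique minimizer $x_\e$. As $\e\to0$, it converges in $C^1([0,T];\R^d)$ to the unique solution of
\[
\mu\ddot x+\LC x+\nabla E(x)=f,\qquad x(0)=x_0,\quad\dot x(0)=x_1 .
\]
\end{theorem}

\begin{proof}
Write $x=\ell+v$ with $\ell=x_0+tx_1$, and extend $v$ as in Lemma~\ref{lem:adm}. Then $\LC x=Dv+\LC\ell$, and $\LC\ell$ is bounded. Existence and uniqueness of the minimizer follow as in Lemma~\ref{lem:exist}.

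The competitor $x-\delta e^{\kappa t}Gv$ belongs to $H^2$ and has the prescribed initial data. Thus \eqref{eq:basic} holds for $\chi=1$, with two more terms on the left. Since $(\kappa+\partial_t)G=\kappa\partial_t$, the first of them is
\[
\mu\e^2\kappa\int_0^Te^{-2\sigma t}(\ddot v,\kappa\dot v+\ddot v)\,dt\ge\frac{\mu\sigma}4\int_0^Te^{-2\sigma t}|\dot v|^2dt .
\]
The second is $\int_0^Te^{-2\sigma t}(\LC\ell,BJ\dot v)\,dt$. The operator $BJ$ is causal, with symbol in $S(|q|^{a-1})\subset S(1)$, so this term is at most $C\|\dot v\|_{L^2(0,T)}$ in absolute value. The proof of Lemma~\ref{lem:apriori} now bounds $x_\e$ in $H^1(0,T)$, and hence uniformly.

For $\psi\in L^2(0,T;\R^d)$, the variation $e^{\kappa t}J^2\psi$ gives
\[
\int_0^Te^{-2\sigma t}\Big(\mu(\e\kappa)^2(\ddot x_\e,\psi)+(\LC x_\e,BJ^2\psi)+(\nabla E(x_\e)-f,J^2\psi)\Big)\,dt=0 .
\]
It follows that $\ddot x_\e$ is bounded in $L^2$. A subsequence therefore converges weakly in $H^2$ and strongly in $C^1$. For $\psi\in C_c^\infty$, both $J^2\psi$ and $BJ^2\psi$ tend to $\psi$ in $L^2(0,T)$, the latter by \eqref{eq:b}. Since $\e\kappa\to1$, the limit solves the initial value problem.

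The difference $u$ of two solutions satisfies $|\ddot u(t)|\le C\sup_{[0,t]}(|u|+|\dot u|)$, and so vanishes by Gronwall's lemma. Hence the whole family converges.
\end{proof}

\section{The case of several independent variables}

Let $\Omega\subset\R^n$ be bounded and open, and let $x=x(t,s)$. Recall that (A) requires no continuity of the order in $s$. For exponents $r_1,r_2\in[2,\infty)$, let $V=W_0^{1,r_1}(\Omega)\cap L^{r_2}(\Omega)$. We minimize $z(T)$ over admissible trajectories with values in $V$, where $z(0)=0$ and
\begin{equation}\label{eq:field}
\dot z=\int_\Omega\Big(\frac{\e^{\alpha(t,t,s)}}2\big|\LC x\big|^2+\frac{|\nabla x|^{r_1}}{r_1}+\frac{|x|^{r_2}}{r_2}-fx\Big)\,ds+\frac z\e .
\end{equation}
De Giorgi's conjecture corresponds to $\alpha=2$, $r_1=2$ and $f=0$.

\begin{theorem}
Assume {\rm(A)}, $x_0,x_1\in V$ and $f\in C^1([0,T];L^2(\Omega))$. Every sequence $\e\to0$ has a subsequence along which the minimizers of \eqref{eq:field} converge strongly in $L^{r_1}(0,T;W_0^{1,r_1}(\Omega))$ and in $L^{r_2}((0,T)\times\Omega)$. The limit belongs to $L^\infty(0,T;V)\cap C([0,T];L^2(\Omega))$ and solves
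\[
\LC x-\operatorname{div}\big(|\nabla x|^{r_1-2}\nabla x\big)+|x|^{r_2-2}x=f
\]
in the following sense: for all $\varphi\in C_c^\infty([0,T)\times\Omega)$,
\[
\int_0^T\!\!\int_\Omega\Big((x-\ell)\,\RD\varphi+|\nabla x|^{r_1-2}\nabla x\cdot\nabla\varphi+\big(|x|^{r_2-2}x-f\big)\varphi\Big)\,ds\,dt=0 .
\]
\end{theorem}

\begin{proof}
Take $\Lambda=0$ and $\Phi(y)=\int_\Omega(|\nabla y|^{r_1}/r_1+|y|^{r_2}/r_2)\,ds$ on $V$, with $\Phi=\infty$ elsewhere. Conditions (B1)--(B3) hold, and the sublevel sets are compact by Rellich's theorem. Apply Theorem~\ref{thm:main}. The equation follows from \eqref{eq:VI} with $Y=x\pm\delta\varphi$ and $\delta\downarrow0$. Each of the two parts of $\int_0^T\Phi(x_\e)\,dt$ is weakly lower semicontinuous, and their sum converges to its value at $x$. So each part converges, and uniform convexity gives strong convergence.
\end{proof}

In the space variables we may also use the combined derivatives of \cite{TAT}. Let $\Omega=\prod_{i=1}^n(a_i,b_i)$, and let $\alpha_i,\beta_i:[a_i,b_i]^2\to(0,1)$ be smooth. For $\gamma^i\in[0,1]^2$ and $y\in C_c^\infty(\Omega)$, put
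\[
\mathcal Ay=\Big(\gamma_1^i\,{}^C_{a_i}D_{s_i}^{\alpha_i}y+\gamma_2^i\,{}^C_{s_i}D_{b_i}^{\beta_i}y\Big)_{i=1}^n ,
\]
a combination of left and right Caputo derivatives in each variable. The formal adjoint maps test functions to bounded functions, so $\mathcal A$ is closable in $L^2(\Omega)$. We use the same letter for its closure.

\begin{theorem}
Let $W(s,y,\zeta)$ be a Carath\'eodory function, convex in $(y,\zeta)\in\R\times\R^n$, with $W\ge c|\zeta|^2$ for some $c>0$. Let $\Phi(y)=\int_\Omega W(s,y,\mathcal Ay)\,ds$ on the domain of $\mathcal A$, with $\Phi=\infty$ elsewhere, and let $E=\Phi-\frac\Lambda2|\cdot|^2$ with $\Lambda\ge0$. Assume {\rm(A)} with $k=1$, and {\rm(B2)}. Then the minimizers of \eqref{eq:herglotz} converge to the unique solution of \eqref{eq:causal}, and \eqref{eq:rate} holds.
\end{theorem}

\begin{proof}
Suppose $y_j\to y$ in $L^2(\Omega)$ with $\Phi(y_j)$ bounded. Then $\mathcal Ay_j$ is bounded in $L^2$. Since $\mathcal A$ is closed, $y$ is in its domain and $\mathcal Ay_j\rightharpoonup\mathcal Ay$. Convexity of $W$ gives $\Phi(y)\le\liminf\Phi(y_j)$. Thus (B1) holds, and Theorem~\ref{thm:rate} applies.
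\end{proof}

\section{Illustrative examples}

We write $E_\alpha$ for the Mittag-Leffler function. The properties of it used below can be found in \cite{GKMR}.

\begin{example}
The exponent in Theorem~\ref{thm:rate} cannot be improved while keeping the stated dependence of the constant. Let $H=\R$, $k=1$ and $f=0$, with constant order $\alpha\in(0,1)$ and $\Phi(y)=E(y)=\omega y^2/2$. The solution of \eqref{eq:causal} is $x(t)=x_0E_\alpha(-\omega t^\alpha)$, whereas the minimizer satisfies
\[
\LC x_\e(t)+\frac{\omega}{\e^\alpha\Gamma(\alpha)}\int_t^T(\tau-t)^{\alpha-1}e^{-(\tau-t)/\e}x_\e(\tau)\,d\tau=0 .
\]
Choose $\omega=\e^{-\alpha}$ and $x_0=\e^{\alpha/2}$, so that $\Phi(x_0)=1/2$. Write $x_\e(t)=x_0U_\e(t/\e)$, extended by zero after $T$, and let $U(r)=E_\alpha(-r^\alpha)$. Then $U=1-IU$, while $U_\e=1-I\Pi U_\e$ on $(0,T/\e)$, where
\[
\Pi g(r)=\frac1{\Gamma(\alpha)}\int_0^\infty\tau^{\alpha-1}e^{-\tau}g(r+\tau)\,d\tau .
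\]
By Hardy's inequality,
\[
\|x_\e-x\|^2_{H^{\alpha/2}(0,T)}\ge c\int_0^Tt^{-\alpha}|x_\e-x|^2dt=c\,\e\int_0^{T/\e}r^{-\alpha}|U_\e-U|^2dr .
\]
Suppose the last integral tended to zero along a sequence. Then $U_\e\to U$ and $\Pi U_\e\to\Pi U$ in $L^2_{\rm loc}[0,\infty)$, and so $\Pi U=U$. This is impossible, because $U$ is strictly decreasing and $\Pi$ averages over the future. Hence the error is at least $c\,\e^{1/2}$ for small $\e$.
\end{example}

\begin{example}
Let $\Omega_1$ be any measurable subset of a bounded open set $\Omega\subset\R^n$. Take $k=2$, $x_1=0$, and
\[
\alpha=\tfrac12\quad\text{on }\Omega_1,\qquad\alpha=1+\tfrac34\sin t\quad\text{on }\Omega\setminus\Omega_1 .
\]
The medium is subdiffusive in $\Omega_1$, and elsewhere it alternates between subdiffusive and wave-like behavior. Let $E(y)=\frac12\int_\Omega|\nabla y|^2ds$ for nonnegative $y\in H_0^1(\Omega)$, and $E=\infty$ otherwise. For data satisfying (B2), Theorem~\ref{thm:main} gives a solution of this obstacle problem with bounded energy. It is a limit of minimizers of quadratic Herglotz problems on a convex set.
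\end{example}

\begin{example}
Theorem~\ref{thm:main} has no analogue above order two, because the causal problem is then ill posed (cf.\ \cite{Baj}). Let $\alpha\in(2,3)$ be constant and $E(y)=\frac12\int_0^\pi|y'|^2ds$ on $H_0^1(0,\pi)$. Take $f=0$, vanishing initial derivatives, and the smooth datum
\[
x_0(s)=\sum_{n\ge1}e^{-n^{1/\alpha}}\sin ns .
\]
A solution would have the Fourier coefficients $e^{-n^{1/\alpha}}E_\alpha(-n^2t^\alpha)$. As $r\to\infty$,
\[
E_\alpha(-r^\alpha)=\frac2\alpha\,e^{r\cos(\pi/\alpha)}\cos\big(r\sin(\pi/\alpha)\big)+O(1),
\]
with $\cos(\pi/\alpha)>0$. The $L^2(0,T)$ norms of the coefficients are therefore unbounded, and there is no solution in $L^2(0,T;H)$.
\end{example}

\end{document}
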